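\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1.}\ }
\newcommand{\pstep}[1]{\par\smallskip\noindent\textit{Proof of Step #1.}\ }

\begin{document}

\title[On the slow asymptotic regularity of Halpern's method]{On the slow asymptotic regularity of Halpern's method for a nonexpansive and a nonspreading mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cianciaruso, Marino, Rugiano and Scardamaglia [J. Appl. Math. 2014, Art. ID 473243] proved the strong convergence, in Hilbert spaces, of a Halpern method which mixes, with weights $\beta_n$ and $1-\beta_n$, averaged versions of a nonexpansive mapping $T$ and of a nonspreading mapping $S$ having a common fixed point. We study how far this theorem can be made quantitative. For a constant weight $\beta\in(0,1)$ and anchor coefficients of order $n^{-\theta}$, $0<\theta\le1$, the dimension-free worst case of the residuals at the $n$-th iterate is $(\log n)^{-\gamma+o(1)}$, where $\gamma=\frac12\log_2(1+1/\beta)$. For all other admissible anchor coefficients, the lower bound still holds for infinitely many $n$. For a suitable sequence of weights taking two values there is no uniform rate at all, even if $T$ and $S$ are linear and firmly nonexpansive.
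\end{abstract}
\maketitle

\section{Introduction}

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $Fix(T)$ is the fixed point set of a mapping $T:C\to C$. Such a mapping is \emph{nonexpansive} when it is $1$-Lipschitz, and \emph{firmly nonexpansive} when $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y\in C$.

Halpern's method \cite{Halpern} looks for a fixed point of a nonexpansive $T$ by means of the sequence
\begin{equation}\label{halpern}
x_1,u\in C,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n .
\end{equation}
We call the anchor coefficients $(\alpha_n)_{n\in\N}\subset(0,1)$ \emph{admissible} if
\[
\text{(C1)}\quad\lim_{n\to\infty}\alpha_n=0,\qquad\qquad\text{(C2)}\quad\sum_{n=1}^\infty\alpha_n=\infty .
\]
Chidume and Chidume \cite{Chidume} and Suzuki \cite{Suzuki} showed that, when $Fix(T)\ne\emptyset$, all admissible coefficients give strong convergence once $T$ is replaced by the averaged type mapping
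\[
A_T=(1-\delta)I+\delta T,\qquad\delta\in(0,1).
\]

The quantity that one can hope to estimate uniformly in $T$ is the residual $\|x_n-Tx_n\|$. Such an estimate is called a rate of asymptotic regularity. Rates for \eqref{halpern} were computed by Leu\c{s}tean \cite{Leustean}, the order $1/n$ was reached by Sabach and Shtern \cite{Sabach}, and Lieder \cite{Lieder} found the following tight bound.

\begin{thm}\label{lieder}
Let $T:H\to H$ be nonexpansive and $p\in Fix(T)$. If $x_1=u$ and $\alpha_n=1/(n+1)$, the sequence \eqref{halpern} satisfies $\|x_n-Tx_n\|\le2\|u-p\|/n$.
\end{thm}

Polynomial rates have since been obtained for several Halpern-type methods \cite{Cheval}. In particular, for an alternating scheme with two nonexpansive mappings and suitable coefficients, Leu\c{s}tean and Pinto \cite{Pinto} showed that both residuals are $O(n^{-1/2})$. Recently, He and Dong \cite{He} gave tight bounds with $x_1\neq u$, and Bravo, Cominetti and Lee \cite{Bravo} found optimal coefficients for Lipschitz mappings.

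A different class was introduced by Kohsaka and Takahashi \cite{Kohsaka}. A mapping $S$ is \emph{nonspreading} when
\begin{equation}\label{nonspr}
2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2
\end{equation}
for all $x,y$ in its domain. This class contains the firmly nonexpansive mappings, and also discontinuous ones. Iemoto and Takahashi \cite{Iemoto} gave a weakly convergent method for the common fixed points of a nonexpansive and a nonspreading mapping. By adding an anchor, Cianciaruso, Marino, Rugiano and Scardamaglia obtained strong convergence. The part of their result that concerns common fixed points reads as follows.

\begin{thm}[{\cite[Theorem 3.1(iii)]{CMRS}}]\label{source}
Assume that $T:C\to C$ is nonexpansive, $S:C\to C$ is nonspreading and $Fix(T)\cap Fix(S)\ne\emptyset$. If $(\alpha_n)_{n\in\N}$ is admissible and $(\beta_n)_{n\in\N}\subset[0,1]$ satisfies $\liminf_n\beta_n(1-\beta_n)>0$, then
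\begin{equation}\label{scheme}
x_1,u\in C,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)\big[\beta_nA_Tx_n+(1-\beta_n)A_Sx_n\big]
\end{equation}
converges in norm to a common fixed point of $T$ and $S$.
\end{thm}

We ask which rate of asymptotic regularity can be added to Theorem \ref{source}. We know of no published rate, and of no published lower bound, for this method. Given $\delta$, $(\alpha_n)_{n\in\N}$ and $(\beta_n)_{n\in\N}$, put
\[
R_n=\sup\,\max\{\|x_n-Tx_n\|,\|x_n-Sx_n\|\}.
\]
The supremum runs over all $H,C,T,S,u,x_1$ as in Theorem \ref{source} such that some common fixed point lies within distance $1$ of both $u$ and $x_1$.

The results above suggest that $R_n$ decays like a power of $n$, at least for constant weights. It does not. If $\beta_n\equiv\beta\in(0,1)$ and $\alpha_n\asymp n^{-\theta}$ with $0<\theta\le1$ (that is, $n^\theta\alpha_n$ stays between two positive constants), we prove that
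\[
R_n=(\log n)^{-\gamma+o(1)},\qquad\gamma=\frac12\log_2\Big(1+\frac1\beta\Big).
\]
Thus it takes $\exp(\eps^{-1/\gamma+o(1)})$ iterations before both residuals are guaranteed to stay below $\eps$. For all other admissible coefficients the lower bound holds along a subsequence. Moreover, for suitable weights taking only two values in $(0,1)$, $R_n$ does not tend to $0$. So Theorem \ref{source}, under its own hypotheses, has no uniform rate.

Some of our tools have older roots. Averaging the mutual distances of the iterates is a technique of nonlinear ergodic theory \cite{Baillon}. Averaged shifts are a standard test case for the Krasnosel'ski\u{\i}--Mann iteration \cite{CSV}. Moving a vector along an orthonormal sequence by almost lossless quarter turns, as we do for variable weights, is an idea from the counterexamples on products of projections \cite{Hundal,KP}. The logarithmic rate comes from a further mechanism: the residuals of $T$ and $S$ can be large while they cancel in \eqref{scheme}, and a large residual leaves $S$ some freedom to expand distances.

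\section{Preliminaries}

This section contains the facts on mappings, coefficients and shifts that the proof requires. The first ones are checked by expanding the squares; for \eqref{ns1} see also \cite{Iemoto}.

\begin{lem}\label{hilbert}
\begin{enumerate}
\item For $y,w_0,\dots,w_{k-1}\in H$,
\[
\frac1k\sum_{j=0}^{k-1}\|y-w_j\|^2=\Big\|y-\frac1k\sum_{j=0}^{k-1}w_j\Big\|^2+\frac1{k^2}\sum_{0\le i<j<k}\|w_i-w_j\|^2 .
\]
\item With $b=x-Sx$ and $b'=y-Sy$, inequality \eqref{nonspr} is equivalent to each of
\begin{gather}
\|Sx-Sy\|^2\le\|x-y\|^2+2\langle b,b'\rangle,\label{ns1}\\
2\|b-b'\|^2\le2\langle b-b',x-y\rangle+\|b\|^2+\|b'\|^2.\label{ns2}
\end{gather}
\end{enumerate}
\end{lem}

Next comes the theorem of Kirszbraun and Valentine.

\begin{lem}[\cite{Kirszbraun,Valentine}]\label{kirszbraun}
A $1$-Lipschitz mapping from a subset of a Hilbert space $H_1$ into a Hilbert space $H_2$ has a $1$-Lipschitz extension from $H_1$ into $H_2$.
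\end{lem}

It allows us to prescribe a nonspreading mapping only along an orbit.

\begin{lem}\label{extension}
Every nonspreading mapping $S:D\to H$, where $D\subset H$ is nonempty, has a nonspreading extension from $H$ into $H$.
\end{lem}

\begin{proof}
By Zorn's lemma it is enough to add one point $x\notin D$. Let $(e_y)_{y\in D}$ be the standard basis of $\ell^2(D)$. For $y\in D$ put $b_y=y-Sy$ and
\[
\hat y=(Sy,\ b_y,\ \|b_y\|e_y)\in H\times H\times\ell^2(D).
\]
If $y\ne w$, the parallelogram law and \eqref{ns1} give
\begin{align*}
\|(Sy-b_y)-(Sw-b_w)\|^2&=2\|Sy-Sw\|^2+2\|b_y-b_w\|^2-\|y-w\|^2\\
&\le\|Sy-Sw\|^2+2\|b_y-b_w\|^2+2\langle b_y,b_w\rangle=\|\hat y-\hat w\|^2 .
\end{align*}
By Lemma \ref{kirszbraun} we extend $\hat y\mapsto Sy-b_y$ to the point $(x,0,0)$. Its value $s$ there satisfies
\[
\|s-Sy+b_y\|^2\le\|x-Sy\|^2+2\|b_y\|^2,\qquad y\in D.
\]
The left side equals $2\|s-Sy\|^2+2\|b_y\|^2-\|s-y\|^2$. Hence the choice $Sx=s$ preserves \eqref{nonspr}.
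\end{proof}

For $\beta,\delta\in(0,1)$ we use the notation
\[
\lambda=\delta\beta,\qquad\mu=\delta(1-\beta),\qquad\rho=\frac{\beta}{1+\beta},\qquad U=\beta A_T+(1-\beta)A_S .
\]
We also introduce the mappings
\begin{gather*}
a=I-T,\qquad b=I-S,\qquad g=I-U=\lambda a+\mu b,\\
q=\sqrt{\beta\mu}\,(b-a),\qquad v=\sqrt\mu\,b,\qquad z=\Big(\sqrt{\tfrac{1-\delta}{\delta}}\,g,\ q\Big),
\end{gather*}
the last of which takes values in $H\times H$.

\begin{prop}\label{propU}
Let $T:C\to C$ be nonexpansive and $S:C\to C$ nonspreading. For all $x,y\in C$,
\begin{gather}
\|Ux-Uy\|^2\le\|x-y\|^2-\|z(x)-z(y)\|^2+2\langle v(x),v(y)\rangle,\label{U}\\
v(x)=\sqrt\beta\,q(x)+\tfrac{\sqrt\mu}{\delta}\,g(x).\label{v}
\end{gather}
The norms of $a(x),b(x),g(x),q(x),v(x)$ are at most $\|z(x)\|$ times a constant depending only on $\beta$ and $\delta$.
\end{prop}

\begin{proof}
Write $\Delta a=a(x)-a(y)$, and similarly for the other mappings. Nonexpansiveness and \eqref{ns1} say that
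\[
2\langle\Delta a,x-y\rangle\ge\|\Delta a\|^2,\qquad2\langle\Delta b,x-y\rangle\ge\|\Delta b\|^2-2\langle b(x),b(y)\rangle .
\]
Therefore
\[
\|Ux-Uy\|^2\le\|x-y\|^2-\lambda\|\Delta a\|^2-\mu\|\Delta b\|^2+\|\Delta g\|^2+2\langle v(x),v(y)\rangle .
\]
Since $\lambda\|\Delta a\|^2+\mu\|\Delta b\|^2=\delta^{-1}\|\Delta g\|^2+\|\Delta q\|^2$, this is \eqref{U}. The other assertions follow from $b=g/\delta+\beta(b-a)$.
\end{proof}

For $i\le j$ put $\Pi(i,j)=\prod_{k=i}^{j-1}(1-\alpha_k)$. The next Lemma finds times $N$ at which a fixed share of the weight of the anchor has entered between $m$ and $2m$ steps earlier.

\begin{lem}\label{balanced}
Let $(\alpha_n)_{n\in\N}$ be admissible. There is $c\in(0,1)$ such that
\begin{equation}\label{bal}
N>2m\qquad\text{and}\qquad\Pi(N-m,N)-\Pi(N-2m,N)\ge c
\end{equation}
for pairs of positive integers $(N,m)$ with $m$ arbitrarily large. If $\alpha_n\asymp n^{-\theta}$, $0<\theta\le1$, then $c$ can be chosen so that \eqref{bal} holds for all large $N$ with $m=\lfloor N^\theta/4\rfloor$.
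\end{lem}

\begin{proof}
The difference in \eqref{bal} equals $\Pi(N-m,N)\,[1-\Pi(N-2m,N-m)]$, and $e^{-2\alpha}\le1-\alpha\le e^{-\alpha}$ for $0\le\alpha\le1/2$. So it suffices to bound $\sum\alpha_k$ from above on $[N-m,N)$ and away from $0$ on $[N-2m,N-m)$. This is immediate for the second assertion.

For the first one, cut $\N$ into consecutive blocks on each of which $1\le\sum\alpha_k<2$. By (C1) their lengths tend to infinity, so infinitely many blocks are no longer than the next one. Take such a block as $[N-2m,N-m)$.
\end{proof}

We fix this $c$, and we call a pair $(N,m)$ satisfying \eqref{bal} \emph{balanced}.

Our last tool concerns the shift. For $y=(y_0,y_1,\dots)\in\ell^2$ put
\[
(Gy)_i=y_i-y_{i+1},\qquad Py=y_0,
\]
so that
\begin{equation}\label{GP}
2\langle Gy,y\rangle=\|Gy\|^2+|Py|^2 .
\end{equation}
We write $y\ge0$ when all the coordinates of $y$ are nonnegative. For $h\in(0,1)$, the averaged shift $V=I-hG$ has norm at most $1$, commutes with $G$ and preserves nonnegativity.

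\begin{lem}\label{packet}
Let $h,\eps\in(0,1)$. There is $K\ge1$ such that, for every $m\in\N$ and $m'=\lceil K\sqrt m\,\rceil$, some $y\in\ell^2$ satisfies $y\ge0$, $\|y\|\le1$, $\|Gy\|^2\le\eps/m$ and
\[
h\,|PV^jy|^2\ge\frac{1-\eps}{m'}\qquad\text{for }\max\{0,m-m'\}\le j\le m .
\]
\end{lem}

\begin{proof}
Let $\eta=\eps/4$ and $\varphi(s)=\max\{0,1-\operatorname{dist}(s,[-1,0])/\eta\}$. Put
\[
Z=(1+2\eta)hm'+2,\qquad y_i=Z^{-1/2}\varphi\Big(\frac{i-hm}{hm'}\Big).
\]
Both $y$ and $Gy$ have at most $Z$ nonzero coordinates. Hence $\|y\|\le1$ and $\|Gy\|\le1/(\eta hm')\le1/(\eta hK\sqrt m)$.

Moreover $PV^jy=\mathbb E\,y_X$, where $X$ is binomial with parameters $j$ and $h$. For $j$ in the given range, $\mathbb E|X-hj|\le\sqrt m$ and $\varphi((j-m)/m')=1$. So $PV^jy\ge Z^{-1/2}(1-1/(\eta hK))$. If $\eta hK>1$, we obtain
\[
m'h\,|PV^jy|^2\ge\frac{(1-1/(\eta hK))^2}{1+2\eta+2/(hK)} .
\]
As $K\to\infty$ the right side tends to $1/(1+\eps/2)>1-\eps$, so every large $K$ works.
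\end{proof}

\section{The Main result}

\begin{thm}\label{main}
Let $\delta\in(0,1)$, let $(\alpha_n)_{n\in\N}$ be admissible and consider the method \eqref{scheme}. For $\beta\in(0,1)$ put $\gamma=\frac12\log_2(1+1/\beta)$.
\begin{enumerate}
\item[(i)] If $\beta_n\equiv\beta$ and $\alpha_n=O(n^{-\theta})$ for some $\theta\in(0,1]$, then for every $\eps>0$
\[
R_n\le(\log n)^{-\gamma+\eps}\qquad\text{for all large }n .
\]
\item[(ii)] If $\beta_n\equiv\beta$, there are a linear nonexpansive $T:\ell^2\to\ell^2$, a nonspreading $S:\ell^2\to\ell^2$ with $S0=0$, and $u=x_1$ of norm at most $1$, such that for every $\eps>0$
\[
\min\{\|x_n-Tx_n\|,\|x_n-Sx_n\|\}\ge(\log n)^{-\gamma-\eps}
\]
for infinitely many $n$. If in addition $\alpha_n\asymp n^{-\theta}$ for some $\theta\in(0,1]$, then
\[
R_n=(\log n)^{-\gamma+o(1)}\qquad\text{as }n\to\infty .
\]
\item[(iii)] Let $\beta^{(0)},\beta^{(1)}\in(0,1)$ be distinct. There are $(\beta_n)_{n\in\N}\subset\{\beta^{(0)},\beta^{(1)}\}$ and linear firmly nonexpansive $T,S:\ell^2\to\ell^2$ such that, for every sequence of positive numbers $r_n\to0$, some $u=x_1$ gives
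\[
\limsup_{n\to\infty}\frac{\|x_n-Tx_n\|}{r_n}=\limsup_{n\to\infty}\frac{\|x_n-Sx_n\|}{r_n}=\infty .
\]
For these weights, $\limsup_nR_n>0$.
\end{enumerate}
\end{thm}

\begin{proof}[\textup{\textbf{Proof of (i)}}]
Let $p$ be a common fixed point with $\|u-p\|\le1$ and $\|x_1-p\|\le1$. Neither $T$ nor $S$ increases the distance from $p$. Hence all the points $x_n$ and $Ux_n$ lie in the closed unit ball about $p$, and
\begin{equation}\label{anchor}
\|x_{n+1}-Ux_n\|\le2\alpha_n .
\end{equation}
By convexity, $\|x_{n+1}-p\|^2\le\alpha_n+\|Ux_n-p\|^2$. So \eqref{U} with $y=p$ yields
\begin{equation}\label{energy}
\|z(x_n)\|^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+\alpha_n .
\end{equation}

We estimate $z(x_N)$. Put
\[
\bar m=\lfloor N^{\theta/2}\rfloor,\qquad K=\lceil(\log N)^{2\gamma}\rceil,\qquad\bar\alpha=\max_{N/2\le n\le N}\alpha_n ,
\]
and let $N\ge4$ be so large that $K\ge2$ and $\bar m\bar\alpha\le1/K$. From now on, the constants in $O(\cdot)$ depend only on $\beta$ and $\delta$.

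We count time backwards. For $0\le i\le\bar m$ let $y_i=x_{N+1-i}$, and let $z_i,g_i,q_i,v_i$ be the values of $z,g,q,v$ at $y_i$. Define
\[
\Phi(t)=\sum_{i=1}^t\|z_i\|^2,\qquad d_j(i)=\|y_i-y_{i+j}\|^2\le4 .
\]
By \eqref{energy}, $\Phi(\bar m)\le2$. By \eqref{anchor}, $\|g_i-(y_i-y_{i-1})\|\le2\bar\alpha$ for $1\le i\le\bar m$. Consequently, for $0\le r\le s\le\bar m$,
\begin{equation}\label{sums}
\sum_{i=1}^s\|z_i\|\le\sqrt{2s},\qquad\Big\|\sum_{i=r+1}^sg_i\Big\|\le3 .
\end{equation}
Next apply \eqref{U} to $y_i$ and $y_{i+j}$, use \eqref{anchor} and sum over $i$. For $0\le r\le s$, $j\ge0$ and $s+j\le\bar m$ we get
\begin{equation}\label{lag}
d_j(r)\le d_j(s)+\sum_{i=r+1}^s\Big(2\langle v_i,v_{i+j}\rangle-\|z_i-z_{i+j}\|^2\Big)+\frac{16}K .
\end{equation}

Fix $M\in\N$. In Steps 1 and 2, $t$ and $m$ are positive integers,
\[
J=K^{M+2}t,\qquad s_1=J^2/K^2,\qquad s_2=K^2J^2,
\]
and we assume that $3s_2\le m\le\bar m$. Note that $t\le J\le s_1$. We set
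\[
D(k)=\frac1k\sum_{j=0}^{k-1}d_j(t),\qquad\eta=\big[\Phi(t+J)-\Phi(t)\big]+\big[\Phi(3s_2)-\Phi(s_1)\big]+\frac1K .
\]

\step{1} $D(J)\le2\beta\,[\Phi(m)-\Phi(t)]+O(\eta)$.

\pstep{1} Averaging over the integers $s\in(s_2,2s_2]$, we find one for which $\sum_{i=s+1}^{s+J}\|z_i\|^2\le2J/s_2$. For this $s$ and $0\le j<J$,
\[
d_j(s)\le\Big(\sum_{i=s+1}^{s+J}\|g_i\|+\frac2K\Big)^2=O\Big(\frac{J^2}{s_2}+\frac1{K^2}\Big)=O(K^{-2}).
\]
Now use \eqref{lag} with $r=s_1$, together with $2\langle v_i,v_{i+j}\rangle\le\|v_i\|^2+\|v_{i+j}\|^2$. All the indices that occur in the sum lie in $(s_1,3s_2]$, so $d_j(s_1)=O(\eta)$.

We apply \eqref{lag} again, between $t$ and $s_1$, and average over $j$:
\[
D(J)\le\frac2J\sum_{(i,k)\in\Omega}\langle v_i,v_k\rangle+O(\eta),\qquad\Omega=\{(i,k):t<i\le s_1,\ 0\le k-i<J\}.
\]
By \eqref{v},
\[
\langle v_i,v_k\rangle=\beta\langle q_i,q_k\rangle+\tfrac{\sqrt{\beta\mu}}\delta\langle q_i,g_k\rangle+\tfrac{\sqrt\mu}\delta\langle g_i,v_k\rangle .
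\]
Each row and each column of $\Omega$ is an interval of at most $J$ integers contained in $(t,2s_1]$. Summing first over the index of $g$ and using \eqref{sums}, we see that the last two terms contribute $O(\sqrt{s_1}/J)=O(1/K)$. The first term contributes at most
\[
\frac\beta J\sum_{(i,k)\in\Omega}\big(\|q_i\|^2+\|q_k\|^2\big)\le2\beta\,[\Phi(m)-\Phi(t)],
\]
because $\|q_i\|\le\|z_i\|$.

\step{2} $D(J)\ge(2-2^{-M})\,\Phi(t)-O(\eta)$.

\pstep{2} Let $K^2t\le k\le J$. In \eqref{lag} take $r=0$ and $s=t$, use
\[
2\langle v_i,v_{i+j}\rangle-\|z_i-z_{i+j}\|^2\le-\|z_i\|^2+O(\|z_i\|\,\|z_{i+j}\|),
\]
and average over $0\le j<k$. By \eqref{sums}, the products contribute $O(\sqrt{t(t+k)}/k)=O(1/K)$. Thus
\begin{equation}\label{low1}
D(k)\ge\Phi(t)+\frac1k\sum_{j=0}^{k-1}\|y_0-y_j\|^2-O(1/K).
\end{equation}
Replacing $y_j$ by $y_{t+j}$ changes the last average by at most $4t/k\le4/K^2$. By Lemma \ref{hilbert}(1),
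\[
\frac1k\sum_{j=0}^{k-1}\|y_0-y_{t+j}\|^2\ge\frac1{k^2}\sum_{0\le i<j<k}d_{j-i}(t+i).
\]
When \eqref{lag} is applied to $d_{j-i}$ between $t$ and $t+i$, only indices in $(t,t+J]$ occur in the sum. Hence $d_{j-i}(t+i)\ge d_{j-i}(t)-O(\eta)$. Since $\sum_{0\le i<j<k}d_{j-i}(t)=\sum_{j=1}^kjD(j)$, inequality \eqref{low1} becomes
\begin{equation}\label{low2}
D(k)\ge\Phi(t)+\frac1{k^2}\sum_{j=1}^kjD(j)-O(\eta),\qquad K^2t\le k\le J .
\end{equation}

For $0\le\nu\le M$ let $D_\nu=\min\{D(k):K^{\nu+2}t\le k\le J\}$. If $k\ge K^{\nu+3}t$, the integers $j\in[K^{\nu+2}t,k]$ have sum at least $(1-K^{-2})k^2/2$. As $0\le D(j)\le4$, \eqref{low2} gives
\[
D_0\ge\Phi(t)-O(\eta),\qquad D_{\nu+1}\ge\Phi(t)+\tfrac12D_\nu-O(\eta).
\]
Since $D_M=D(J)$, the claim follows by summing a geometric series. The constant does not depend on $M$.

\step{3} There is $C_1=C_1(\beta,\delta)>0$ such that, with $\Gamma=3K^{2M(M+3)}$,
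\begin{equation}\label{recursion}
\Phi(\tau)\le\Big(\rho+\frac{C_1}M\Big)\Phi(\Gamma\tau^2)+\frac{C_1}K\qquad\text{if }\tau\in\N\text{ and }\Gamma\tau^2\le\bar m .
\end{equation}

\pstep{3} Steps 1 and 2 together give
\[
\Phi(t)\le(\rho+2^{-M})\,\Phi(m)+O(\eta).
\]
Take $m=\Gamma\tau^2$ and consider the $M$ values $t=K^{(M+3)\nu}\tau$, $0\le\nu<M$. All of them satisfy $3s_2\le m$. The corresponding intervals $(t,t+J]$ are pairwise disjoint, and so are the intervals $(s_1,3s_2]$. Hence $\eta\le2\Phi(m)/M+1/K$ for one of these values. It remains to note that $\Phi(\tau)\le\Phi(t)$.

\step{4} $R_N\le(\log N)^{-\gamma+\eps}$ for all large $N$.

\pstep{4} We have $\rho<1/2$ and $\log_2(1/\rho)=2\gamma$. Choose $M$ so that $\rho_M=\rho+C_1/M$ satisfies $\rho_M\le1/2$ and $\log_2(1/\rho_M)\ge2\gamma-\eps$. The numbers $\tau_l=\Gamma^{2^l-1}$ satisfy $\tau_0=1$ and $\tau_{l+1}=\Gamma\tau_l^2$. Let $L$ be the largest index with $\tau_L\le\bar m$. Then
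\[
2^{L+1}>\frac{\log\bar m}{\log\Gamma}=(\log N)^{1-o(1)} .
\]
Using \eqref{recursion} $L$ times, we conclude that
\[
\|z(x_N)\|^2=\Phi(1)\le2\rho_M^L+\frac{2C_1}K\le(\log N)^{-2\gamma+\eps+o(1)} .
\]
This bound is independent of $H,C,T,S,u,x_1$, and Proposition \ref{propU} ends the proof.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of (ii)}}]
The idea is as follows. A wave packet travels along a half-line and is absorbed at its end during $m$ steps. The absorption produces residuals of $T$ and $S$ whose main parts cancel in $U$. They allow $S$ to put almost the fraction $\rho$ of the squared norm into a new packet, which is absorbed in about $\sqrt m$ steps. After about $\log_2\log m$ repetitions, what is left is absorbed in a bounded number of steps.

Put
\[
\kappa=\frac\beta{1-\beta},\qquad\sigma=\frac{1-\beta}4,\qquad h=\lambda\sigma+2\mu\kappa^2\sigma=\frac{\delta\beta(1+\beta)}4<\frac12 .
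\]
Then $\mu\kappa=\lambda$ and $\mu\kappa^2\sigma=\rho h$. Let $E$ be the Hilbert sum of countably many copies of $\ell^2$. We write its elements as $x=(x^0,x^1,\dots)$ and call $x^l$ the level $l$ of $x$. The operators $G$, $V=I-hG$ and $P$ act level by level, so that $P:E\to\ell^2$ and \eqref{GP} holds in $E$. Let $H=E\times\ell^2$, identify $x\in E$ with $(x,0)$, and define
\[
T(x,\zeta)=(x-\sigma Gx,\ -\sqrt\sigma\,Px).
\]
By \eqref{GP}, $\|T(x,\zeta)\|^2=\|x\|^2-\sigma(1-\sigma)\|Gx\|^2$. So the linear mapping $T$ is nonexpansive. Finally, with $C_0=\max\{32\mu\kappa^4\sigma^2,8/\mu\}$, let
\[
Q(x,f)=2\langle f,x\rangle+C_0\big(\|Gx\|^2+\|f\|^2\big).
\]
This expression makes sense in $\ell^2$ and in $E$, and it is additive over the levels.

\step{1} Let $x_1,\dots,x_N\in E$ be distinct and nonzero, and let $f_1,\dots,f_N\in E$. Assume that
\begin{equation}\label{budget}
x_n\ge0,\qquad f_n\ge0,\qquad Q(x_n,f_n)\le\rho h\|Px_n\|^2,\qquad1\le n\le N .
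\end{equation}
Then there is a nonspreading $S:H\to H$ with $S0=0$ such that, for $1\le n\le N$,
\begin{gather}
Ux_n=Vx_n+f_n,\label{orbit}\\
\|x_n-Tx_n\|\ge\sqrt\sigma\,\|Px_n\|,\qquad\|x_n-Sx_n\|\ge\kappa\sqrt\sigma\,\|Px_n\|.\label{res}
\end{gather}

\pstep{1} Add $x_0=f_0=0$, which also satisfies \eqref{budget}. For $0\le n\le N$ define $Sx_n=x_n-b_n$, where
\[
b_n=(w_n,\ -\kappa\sqrt\sigma\,Px_n),\qquad w_n=2\kappa^2\sigma Gx_n-f_n/\mu .
\]
Since $a(x_n)=(\sigma Gx_n,\sqrt\sigma Px_n)$, we have $\lambda a(x_n)+\mu b_n=(hGx_n-f_n,0)$. This gives \eqref{orbit}, and \eqref{res} is read from the second components.

By \eqref{GP}, and because $\langle f_i,x_j\rangle\ge0$ for all $i,j$,
\begin{align*}
2\langle b_i-b_j,x_i-x_j\rangle&\ge2\kappa^2\sigma\|Px_i-Px_j\|^2-\tfrac2\mu\big(\langle f_i,x_i\rangle+\langle f_j,x_j\rangle\big),\\
2\|b_i-b_j\|^2&\le2\kappa^2\sigma\|Px_i-Px_j\|^2+4\|w_i\|^2+4\|w_j\|^2 .
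\end{align*}
On the other hand, the choice of $C_0$ and \eqref{budget} give
\[
\tfrac2\mu\langle f_n,x_n\rangle+4\|w_n\|^2\le\tfrac1\mu Q(x_n,f_n)\le\kappa^2\sigma\|Px_n\|^2\le\|b_n\|^2 .
\]
These three inequalities imply \eqref{ns2} on $\{x_0,\dots,x_N\}$. Lemma \ref{extension} extends $S$ to $H$.

\step{2} Let $0<\eps<1/2$ and
\[
\rho_\eps=\rho\,\frac{(1-2\eps)^2(1-\eps)}{1+2C_0\eps}.
\]
There are $m_*$ and $c_\eps>0$ with the following property. For every balanced pair $(N,m)$ with $m\ge m_*$, there are vectors as in Step 1 such that $u=x_1$ has norm $1$,
\begin{equation}\label{rec}
x_{n+1}=\alpha_nu+(1-\alpha_n)(Vx_n+f_n),\qquad1\le n<N,
\end{equation}
and $\|Px_N\|^2\ge c_\eps(\log N)^{-\log_2(1/\rho_\eps)}$.

\pstep{2} Take $K$ from Lemma \ref{packet} and put
\[
m_*=\max\{4K^2/\eps^2,\ \eps^{-3},\ 4C_0/(\rho h)\}.
\]
Let $m_0=m$, and let $m_l=\lceil K\sqrt{m_{l-1}}\,\rceil$ as long as $m_{l-1}\ge m_*$. We have $m_l\le2K\sqrt{m_{l-1}}\le\eps m_{l-1}$, so the process stops at an index $L\ge1$ with $m_L<m_*$. By induction, $m_l\le4K^2m^{2^{-l}}$. Since $m_{L-1}\ge m_*\ge8K^2$, it follows that
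\begin{equation}\label{L}
2^{L-1}\le\log_2m\le\log_2N .
\end{equation}
All the levels above $L$ will be zero.

\smallskip
\emph{Level $0$.} Let $t\in[1/m,2/m]$. Let $u$ be the unit vector whose level $0$ is $\big(\sqrt{t(2-t)}\,(1-t)^i\big)_{i\ge0}$ and whose other levels vanish. Then $Gu^0=tu^0$ and $|Pu^0|^2\ge t$. Put $f_n^0=0$ and $x_n^0=\xi_nu^0$, where
\[
\xi_1=1,\qquad\xi_{n+1}=\alpha_n+(1-\alpha_n)(1-ht)\xi_n .
\]
Then \eqref{rec} holds at level $0$. Each $\xi_n$ is positive and, as a polynomial in $t$, has degree exactly $n-1$. So we can fix $t$ in such a way that $\xi_1,\dots,\xi_N$ are distinct. This makes $x_1,\dots,x_N$ distinct and nonzero.

Since $C_0t\le\rho h/2$, we have
\begin{equation}\label{cost0}
Q(x_n^0,0)=C_0t^2\xi_n^2\le\tfrac12\rho h|Px_n^0|^2,\qquad1\le n\le N .
\end{equation}
For $N-m\le n\le N$, \eqref{bal} gives
\[
\xi_n\ge(1-ht)^{2m}\sum_{k=N-2m}^{N-m-1}\alpha_k\Pi(k+1,N)\ge\Big(1-\frac1m\Big)^{2m}c\ge\frac c{16}.
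\]
Therefore
\begin{equation}\label{gain0}
\tfrac12\rho h|Px_n^0|^2\ge\frac{\rho hc^2}{512\,m},\qquad N-m\le n\le N .
\end{equation}

\smallskip
\emph{Levels $1\le l\le L$.} Let $y^l$ be the vector of Lemma \ref{packet} for the integer $m_{l-1}$. Define $\chi_l>0$, $\Pi_n$ (for $n\ge N-m$) and $\psi$ by
\[
\chi_l^2=\frac{\rho hc^2}{512(1+2C_0\eps)}\,\rho_\eps^{\,l-1},\qquad\Pi_n=\Pi(N-m,n),\qquad\psi(s)=\sqrt{s+\eps^2}-\eps .
\]
The function $\psi$ is increasing and concave on $[0,\infty)$, and
\[
\psi(0)=0,\quad\psi(1)\le1,\quad\psi(1-\eps)\ge1-2\eps,\quad2\psi\psi'\le1,\quad\psi'\le\frac1{2\eps}.
\]
Put $x_n^l=f_n^l=0$ for $n<N-m_{l-1}$. For $n=N-m_{l-1}+j$ with $0\le j\le m_{l-1}$, put
\begin{align*}
x_n^l&=\Pi_n\chi_l\,\psi\Big(\frac j{m_{l-1}}\Big)V^jy^l,\\
f_n^l&=\Pi_n\chi_l\Big[\psi\Big(\frac{j+1}{m_{l-1}}\Big)-\psi\Big(\frac j{m_{l-1}}\Big)\Big]V^{j+1}y^l .
\end{align*}
These vectors are nonnegative and satisfy \eqref{rec} at level $l$. For $N-m_{l-1}\le n\le N$, the properties of $\psi$ and of $y^l$ give
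\begin{equation}\label{cost}
Q(x_n^l,f_n^l)\le\frac{\Pi_n^2\chi_l^2}{m_{l-1}}\Big(1+C_0\eps+\frac{C_0}{4\eps^2m_{l-1}}\Big)\le(1+2C_0\eps)\frac{\Pi_n^2\chi_l^2}{m_{l-1}} .
\end{equation}
If $N-m_l\le n\le N$, then $j\ge m_{l-1}-m_l\ge(1-\eps)m_{l-1}$, and Lemma \ref{packet} gives
\begin{equation}\label{gain}
h|Px_n^l|^2\ge(1-2\eps)^2(1-\eps)\frac{\Pi_n^2\chi_l^2}{m_l}.
\end{equation}

\smallskip
\emph{Conclusion.} Compare \eqref{cost} with \eqref{gain0} when $l=1$, and with \eqref{gain} for the level $l-1$ when $l\ge2$. By the choice of $\chi_l$, for all $1\le n\le N$,
\[
Q(x_n^1,f_n^1)\le\tfrac12\rho h|Px_n^0|^2,\qquad Q(x_n^l,f_n^l)\le\rho h|Px_n^{l-1}|^2\quad(2\le l\le L).
\]
Adding these inequalities to \eqref{cost0}, we obtain \eqref{budget}. Finally, use \eqref{gain} with $l=L$ and $n=N$. We have $m_L<m_*$, $\Pi_N\ge c$ by \eqref{bal}, and $\rho_\eps^{L-1}\ge(\log_2N)^{-\log_2(1/\rho_\eps)}$ by \eqref{L}. This proves the bound on $\|Px_N\|^2$.

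\step{3} Both assertions of (ii) hold.

\pstep{3} By \eqref{orbit} and \eqref{rec}, the vectors of Step 2 are the first $N$ iterates of \eqref{scheme}. As $\eps\to0$, $\log_2(1/\rho_\eps)$ tends to $2\gamma$. In view of \eqref{res}, we have proved the following. For every $\eps'>0$ and every balanced pair $(N,m)$ with $m$ large enough, there are a nonspreading $S$ with $S0=0$ and a unit vector $u=x_1$ such that
\begin{equation}\label{single}
\min\{\|x_N-Tx_N\|,\|x_N-Sx_N\|\}\ge(\log N)^{-\gamma-\eps'} .
\end{equation}
If $\alpha_n\asymp n^{-\theta}$, Lemma \ref{balanced} allows every large $N$. Together with (i), this gives $R_N=(\log N)^{-\gamma+o(1)}$.

For general admissible coefficients, choose $N_1<N_2<\cdots$, mappings $S_k$ and unit vectors $u_k$ such that \eqref{single} holds with $N=N_k$ and $\eps'=1/k$, and such that $(\log N_k)^{1/k}\ge2^k$. On the Hilbert sum of countably many copies of $H$, which is isometric to $\ell^2$, let
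\[
\widetilde T(w_k)_k=(Tw_k)_k,\qquad\widetilde S(w_k)_k=\big(2^{-k}S_k(2^kw_k)\big)_k,\qquad\tilde u=(2^{-k}u_k)_k .
\]
The mapping $\widetilde S$ is well defined because $\|S_kw\|\le\|w\|$. It is nonspreading because \eqref{nonspr} is preserved by rescaling and by summation. The method \eqref{scheme} started at $\tilde u$ acts on each summand separately. So both residuals at time $N_k$ are at least $2^{-k}(\log N_k)^{-\gamma-1/k}\ge(\log N_k)^{-\gamma-2/k}$.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of (iii)}}]
Let $(e_l)_{l\ge0}$ be the standard basis of $\ell^2$ and put
\[
d=|\beta^{(1)}-\beta^{(0)}|,\qquad\Lambda=\frac{(1+4/d)^2}\delta,\qquad n_l=2^ln_0,\qquad\omega_l=\frac\pi{2n_l}.
\]
Here $n_0\in\N$ is so large that
\begin{equation}\label{n0}
\Lambda\omega_0\le1,\qquad(\Lambda+1)\sum_{l\ge0}n_l\omega_l^2=\frac{(\Lambda+1)\pi^2}{2n_0}\le\frac c8 .
\end{equation}
Let $J_l$ be the skew operator which sends $e_l$ to $e_{l+1}$, $e_{l+1}$ to $-e_l$ and the other basis vectors to $0$. Define
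\[
B_0=\sum_{l\text{ even}}\omega_lJ_l,\qquad B_1=\sum_{l\text{ odd}}\omega_lJ_l,\qquad We_l=\Lambda\omega_l^2e_l .
\]
Let $t\mapsto B(t)$ be the affine function with $B(\beta^{(i)})=B_i$ for $i=0,1$, and put
\[
L_t=\delta^{-1}(B(t)+W),\qquad T=I-L_1,\qquad S=I-L_0 .
\]
For any weights we then have
\[
U_n:=\beta_nA_T+(1-\beta_n)A_S=I-B(\beta_n)-W .
\]

\step{1} $T$ and $S$ are firmly nonexpansive.

\pstep{1} Let $|x|_\omega^2=\sum_l\omega_l^2\langle x,e_l\rangle^2$. Since $\omega_l=2\omega_{l+1}$, we have $\|B_ix\|\le2|x|_\omega$, and so $\|B(t)x\|\le4|x|_\omega/d$ for $t\in[0,1]$. By \eqref{n0}, $\|Wx\|\le|x|_\omega$. As $B(t)$ is skew,
\begin{equation}\label{firm}
\|L_tx\|^2\le\frac\Lambda\delta|x|_\omega^2=\langle L_tx,x\rangle,\qquad t\in[0,1].
\end{equation}
This is the firm nonexpansiveness of $I-L_t$. In particular $T$ is nonexpansive, $S$ satisfies \eqref{ns2}, and the operators $I-B_i-W$ and their adjoints $I+B_i-W$ have norm at most $1$.

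\step{2} Let $s_l=n_0(2^l-1)$. For $s_l\le j<s_{l+1}$, let $i(j)\in\{0,1\}$ be the parity of $l$ and put
\[
\hat y_j=\cos((j-s_l)\omega_l)\,e_l+\sin((j-s_l)\omega_l)\,e_{l+1}.
\]
Then the sequence $y_0=e_0$, $y_{j+1}=(I+B_{i(j)}-W)y_j$ satisfies $\|y_j-\hat y_j\|\le c/8$ for all $j$.

\pstep{2} Since $s_{l+1}-s_l=n_l$, the formula for $\hat y_j$ is also valid at $j=s_{l+1}$. Thus $\hat y_{j+1}=\exp(\omega_lJ_l)\hat y_j$ and $B_{i(j)}\hat y_j=\omega_lJ_l\hat y_j$ for $s_l\le j<s_{l+1}$. It follows that
\[
\|\hat y_{j+1}-(I+B_{i(j)}-W)\hat y_j\|\le\tfrac12\omega_l^2+\Lambda\omega_l^2 .
\]
By Step 1, $\|y_j-\hat y_j\|$ is at most the sum of these errors, and we apply \eqref{n0}.

\step{3} For $x_1=u$ write $x_N=M_Nu$, where $M_N$ is linear and $\|M_N\|\le1$. There are weights in $\{\beta^{(0)},\beta^{(1)}\}$ and times $N_k\to\infty$ such that $\inf_k\|L_tM_{N_k}\|>0$ for $t=0,1$.

\pstep{3} Let $N_0=1$. By Lemma \ref{balanced} and (C2), there are balanced pairs $(N_k,m_k)$, $k\ge1$, with $N_k>N_{k-1}$ and $\Pi(N_{k-1},N_k)\le c/16$. Define
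\[
\beta_{N_k-1-j}=\beta^{(i(j))},\qquad0\le j<N_k-N_{k-1}.
\]
Fix $k\ge1$ and write $N=N_k$, $m=m_k$. With the convention $\alpha_0=1$, unrolling \eqref{scheme} gives
\[
M_N=\sum_{j=0}^{N-1}w_j\,U_{N-1}\cdots U_{N-j},\qquad w_j=\alpha_{N-1-j}\Pi(N-j,N),
\]
where the empty product is $I$. The coefficients satisfy $\sum_{j\ge r}w_j=\Pi(N-r,N)$ for $0\le r<N$. For $j\le N-N_{k-1}$ we have $(U_{N-1}\cdots U_{N-j})^*e_0=y_j$, and the other indices have total weight at most $c/16$. By Step 2,
\[
\Big\|M_N^*e_0-\sum_{j=0}^{N-1}w_j\hat y_j\Big\|\le\frac c8+2\cdot\frac c{16}=\frac c4 .
\]

Choose $l$ with $s_l\le m<s_{l+1}$. Then $2m<s_{l+2}$. Let $\zeta=(e_l+e_{l+1}+e_{l+2})/\sqrt3$. All the $\hat y_j$ are nonnegative unit vectors, so $\langle\hat y_j,\zeta\rangle\ge0$ for every $j$, and $\langle\hat y_j,\zeta\rangle\ge1/\sqrt3$ for $m\le j<2m$. By \eqref{bal}, the latter indices have total weight at least $c$. Hence
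\[
\langle M_N\zeta,e_0\rangle\ge\frac c{\sqrt3}-\frac c4\ge\frac c4 .
\]
Since $\|M_N\zeta\|\le1$, \eqref{firm} yields
\[
\|L_tM_N\zeta\|\ge\langle L_tM_N\zeta,M_N\zeta\rangle\ge\frac{\Lambda\omega_0^2c^2}{16\,\delta}.
\]

\step{4} The assertions of (iii) hold.

\pstep{4} We have $x_N-Tx_N=L_1M_Nu$ and $x_N-Sx_N=L_0M_Nu$, so Step 3 gives $\limsup_nR_n>0$. If $r_n\to0$, the operators $L_tM_{N_k}/r_{N_k}$ are unbounded in norm for $t=0$ and for $t=1$. By the Banach--Steinhaus theorem, each of the two sequences is unbounded at every point of a dense $G_\delta$ set. Any $u$ in the intersection of these two sets has the required property.
\end{proof}

\begin{rem}
The slow decay in (ii) requires a mapping $S$ that is not nonexpansive. Indeed, suppose that $C=H$, that $S$ is also nonexpansive, and that $\beta_n\equiv\beta$, $\alpha_n=1/(n+1)$, $x_1=u$ and $\|u-p\|\le1$ for a common fixed point $p$. Then \eqref{U} and Theorem \ref{lieder}, applied to $U$, give
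\[
\|z(x_n)\|^2\le\|x_n-p\|^2-\|Ux_n-p\|^2\le2\|x_n-Ux_n\|\le4/n .
\]
So in this case both residuals are $O(n^{-1/2})$.
\end{rem}

\begin{rem}
Our examples are infinite-dimensional, and they concern the current iterate rather than the best one. For constant weights, summing \eqref{energy} gives
\[
\min_{k\le n}\|z(x_k)\|^2\le\frac1n\Big(1+\sum_{k=1}^n\alpha_k\Big).
\]
Thus, for $\alpha_n\asymp n^{-\theta}$, some iterate has both residuals below $\eps$ after polynomially many steps in $1/\eps$. Theorem \ref{main} shows that they can exceed $\eps$ again as late as step $\exp(\eps^{-1/\gamma+o(1)})$.
\end{rem}

\begin{rem}
The sequence $(y_j)$ in the proof of (iii) is generated by \eqref{scheme} without its anchor, that is, by the method of Iemoto and Takahashi \cite{Iemoto}, for the firmly nonexpansive operators $T^*$ and $S^*$. Since $\|y_{s_l}-e_l\|\le1/8$ for all $l$, it does not converge in norm. Hence the anchor in Theorem \ref{source} cannot be dropped, even for linear mappings.
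\end{rem}

\end{document}
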